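# Optimal Rates for Smooth Nonconvex Optimization under Additive Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L$-smooth, possibly nonconvex function under the $(\theta,\mu)$-Polyak–Łojasiewicz (PL) condition when the gradient errors are additive, do not depend on the query points, and are correlated in time. For stationary Gaussian errors in unrestricted dimension, we determine the optimal oracle complexity over all randomized methods, up to constants and at small target errors. This covers all spectral densities that are bounded away from zero and all power laws with Hurst index $H\in(0,1)$. In the first case, the complexity is the cost of estimating one gradient plus the white-noise complexity at the *smallest* value of the spectral density.

For fractional Gaussian noise with $H\ge\frac12$, the optimal rate after $K$ calls is $K^{-\min\{1/(4\theta-1),\,(1-H)/\theta\}}$. If $H,\theta>\frac12$, stochastic gradient descent (SGD) is polynomially slower, for all batch sizes and all step sizes at most $1/L$. For $H\ge\frac12$, a paired-query method with exponential step sizes attains the optimal rate up to a logarithm without knowing $\theta$, $\mu$ or $H$. We also obtain the corresponding complexities for finding stationary points. In particular, gradient norm $\eta$ requires order $\eta^{-4}$ calls even under i.i.d. additive Gaussian noise.

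## 1. Introduction

Rates for SGD are commonly derived from a scalar recursion. Let $f$ be $L$-smooth and satisfy the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^*)^{2\theta}$ with $\theta\in[\frac12,1]$. If the gradient errors are conditionally centered with variance $\sigma^2$, the expected gap $y_k$ obeys

$$y_{k+1}\le y_k-\mu\alpha_ky_k^{2\theta}+\tfrac12L\sigma^2\alpha_k^2 .\tag{1}$$

Jiang, Li, Milzarek and Qiu (2024) analyzed such recursions by generalizing a lemma of Chung (1954).

> **Adaptivity of Exponential Step Sizes (Jiang et al.; Informal).** Under (1), exponentially decaying step sizes give $y_K=\mathcal O((\log K/K)^{1/(4\theta-1)})$ without being tuned to $\theta$ or $\sigma$.

Recursion (1) describes the noise by a single number. The same authors obtain the different exponent $1/(3\theta-1)$ for random reshuffling, which indicates that the temporal structure of the errors matters too. We isolate this structure in the model

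$$z^k=\nabla f(x^k)+\xi^k.\tag{2}$$

Here $z^k$ is the answer to the $k$-th oracle call, and the sequence $\{\xi^k\}_k$ is the same whichever points are queried. Instrument drift and long-range dependent disturbances are of this form.

> Which feature of a correlated noise sequence determines the best possible rate? Does SGD attain that rate, and can it be attained without knowing the landscape or the noise?

### 1.1 Contributions

▶ **Optimal Complexity.** Let $S$ be the spectral density of the noise and let $S_{\min}$ be its essential infimum.

> **Complexity under Colored Noise (Informal Corollary 3.7).** For Gaussian noise with $S_{\min}>0$, unrestricted dimension and small $\varepsilon$, the optimal number of calls needed to reach a gap of order $\varepsilon$ is of order
> $$m_0+\frac{L\,S_{\min}}{\mu^2\varepsilon^{4\theta-1}} .$$
> Here $m_0$ is the number of calls needed to estimate a single gradient to accuracy $\sqrt\mu\,\varepsilon^\theta$.

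Thus low-frequency noise has to be averaged out only once. An optimal method then switches between its iterate and a fixed anchor point, which moves the gradient signal to a frequency where the noise is weak. We also obtain matching bounds for $S(\omega)\asymp|\omega|^{1-2H}$ with $H\in(0,1)$.

▶ **Lower Bounds with Additive Gaussian Noise.** Our lower bounds hold for all randomized methods, even if exact function values are supplied. The standard lower bound of Arjevani et al. (2023) uses noise that depends on the query and erases the next useful direction. Gaussian noise leaks information about that direction at every call, so a different construction is needed.

Additive noise is mean-squared smooth. Our $\Omega(\eta^{-4})$ bound for stationarity therefore answers negatively the question, raised by Arjevani et al., of whether the variance-reduced complexity $\eta^{-3}$ is attainable with one query per sample.

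▶ **Suboptimality of SGD.** For nonnegatively correlated Gaussian noise, SGD with step sizes at most $1/L$ needs order $m_0L/(\mu\varepsilon^{2\theta-1})$ calls. No choice of schedule or batch sizes avoids this (Theorem 3.6).

▶ **Landscape and Noise Adaptivity.** A paired-query method with exponential step sizes is optimal up to a logarithm, simultaneously for all $\theta\in[\frac12,1]$ and $H\in[\frac12,1)$ (Theorem 3.8). It retains the rate of Jiang et al. for every $H\le\frac{3\theta-1}{4\theta-1}$.

| Gaussian noise | SGD, steps $\le1/L$ | All methods |
|---|---|---|
| White, variance $\sigma^2$ | $\frac{L\sigma^2}{\mu^2\varepsilon^{4\theta-1}}$ | same |
| AR(1), variance $\sigma^2$, correlation time $\tau$ | $\tau\cdot\frac{L\sigma^2}{\mu^2\varepsilon^{4\theta-1}}$ | $\frac{\tau\sigma^2}{\mu\varepsilon^{2\theta}}+\frac1\tau\cdot\frac{L\sigma^2}{\mu^2\varepsilon^{4\theta-1}}$ |
| Fractional, $H\ge\frac12$ | $\varepsilon^{-(2\theta-1)-\frac{\theta}{1-H}}$ | $\varepsilon^{-\max\{4\theta-1,\frac{\theta}{1-H}\}}$ |
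| Fractional, $H\le\frac12$ | $\varepsilon^{-(2\theta-1)-\frac{\theta}{1-H}}$ | same |

*Table 1: Tight orders of the dimension-free complexity as $\varepsilon\to0$. Constants are absolute in the first two rows and depend on the fixed problem parameters in the last two.*

### 1.2 Related Works

▶ **Rates and Lower Bounds under PL-type Conditions.** Exponential step sizes were analyzed by Li et al. (2021) and Jiang et al. (2024). Fatkhullin et al. (2022) showed that the exponent $1/(4\theta-1)$ is tight for the recursion. Oracle lower bounds are due to Yue et al. (2023) in the deterministic PL case and to Masiha et al. (2026) for general exponents. For stationarity, see Carmon et al. (2020), Arjevani et al. (2023) and, for SGD specifically, Drori and Shamir (2020).

From this literature we take the idea of a randomly rotated chain of directions. The second-moment change of measure in Theorem 2.1 is in the spirit of Simchowitz et al. (2018).

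▶ **Dependent Noise.** Mixing and Markovian data are treated by Duchi et al. (2012), Ma et al. (2022) and Sarkar et al. (2026). Lu et al. (2022) bound the error of SGD through window averages of the noise. These models allow errors that depend on the query, and our speed-up is not claimed for them.

The closest model to ours is that of Anantharam and Borkar (2012) and Chandak et al. (2026). The latter prove the mean-square rate $k^{2H-2}$ for strongly monotone problems with long-range dependent noise. This agrees with our exponent at $\theta=\frac12$. We are not aware of earlier minimax results for nonconvex problems in model (2).

▶ **Anchors and Modulation.** Switching between a signal and a reference to escape low-frequency noise goes back at least to Dicke (1946). Anchor points are familiar from variance reduction (Johnson and Zhang, 2013) and from optimization with oblivious outliers (Diakonikolas et al., 2023). Randomizing the inputs to neutralize arbitrary noise is used by Granichin (2004). Our algorithms combine these ideas, and our lower bounds show that the combination is optimal.

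## 2. Hidden Directions in Gaussian Noise

Let $S\ge0$ be an even, integrable function on $[-\pi,\pi]$ that is not zero almost everywhere. Set

$$r(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}S(\omega)\,d\omega,\qquad \Sigma_T=(r(k-l))_{0\le k,l<T}\succ0 .$$

*Gaussian noise with spectrum $S$* in $\mathbb R^d$ is a sequence $\{\xi^k\}_k$ whose $d$ coordinates are independent centered Gaussian sequences with autocovariance $r/d$. Thus $\mathbb E\langle\xi^k,\xi^l\rangle=r(k-l)$ in every dimension.

The following theorem limits what adaptive queries reveal about a direction hidden in such noise. We write $P_E$ for the orthogonal projection onto $E$.

**Theorem 2.1 (Hidden Direction).** *Let $E\subseteq\mathbb R^d$ be a subspace of codimension at most $M$. Let $u$ be uniform on the unit sphere of $E$, let $\xi$ be Gaussian noise with spectrum $S$, and let $u$, $\xi$ and a random seed be independent. For $0\le k\le T$, let $x^k$ be a measurable function of the seed and of*

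$$\langle x^i,u\rangle,\qquad z^i=\xi^i+\delta_i(u,x^i),\qquad i<k,$$

*where the $\delta_i$ are measurable maps. Suppose that, for all $u$ and all points $p^0,\dots,p^{T-1}$,*

$$\sum_{k,l<T}(\Sigma_T^{-1})_{kl}\,\langle\delta_k(u,p^k),\delta_l(u,p^l)\rangle\le\tfrac12 .\tag{3}$$

*Then, for all $d\ge d_0(T,M)$,*

$$\mathbb P\Big(\min_{k\le T}\|P_Ex^k-u\|\le\tfrac12\Big)\le e^{-d/20}.$$

**Proof.** Call this event $A$. Let $\mathbb Q$ be the law of the same experiment with every $\delta_i$ replaced by zero.

We first bound $\mathbb Q(A)$. Condition on the seed and the noise. Choose orthonormal vectors $e_0,\dots,e_T\in E$ successively so that $P_Ex^k\in\operatorname{span}(e_0,\dots,e_k)$. Each $e_k$ can be taken to be a function of $\langle e_i,u\rangle$, $i<k$. Given these inner products, the remaining component of $u$ is uniform on a sphere. Hence, with $n=\dim E$,

$$Z:=\sum_{k\le T}\langle e_k,u\rangle^2\sim\operatorname{Beta}\Big(\frac{T+1}2,\frac{n-T-1}2\Big).$$

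On $A$ we have $Z\ge\frac34$. The Beta density shows that this has probability at most $2^{-n}$ times a polynomial in $n$ that depends only on $T$. So $\mathbb Q(A)\le e^{-3d/5}$ for large $d$.

Next, condition on $u$ and the seed. Write $\Sigma_T=BB^\top$ with $B$ lower triangular, and set $w=B^{-1}z$ and $h=B^{-1}\delta$, where $B^{-1}$ acts on the time index. Then $h^k$ is a function of $w^0,\dots,w^{k-1}$, and (3) says that $\sum_k\|h^k\|^2\le\frac12$.

Given its past, $w^k$ has law $N(0,I/d)$ under $\mathbb Q$ and $N(h^k,I/d)$ under $\mathbb P$. The likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ therefore satisfies

$$\Lambda^2=\exp\Big(2d\sum_k\langle h^k,w^k\rangle-2d\sum_k\|h^k\|^2\Big)\exp\Big(d\sum_k\|h^k\|^2\Big).$$

The first factor has $\mathbb Q$-expectation one, and the second is at most $e^{d/2}$. Cauchy–Schwarz gives $\mathbb P(A)\le(e^{d/2}\,\mathbb Q(A))^{1/2}\le e^{-d/20}$. ∎

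**A Hard Objective.** Theorem 2.1 still permits a method to find a vector that is weakly correlated with $u$. A long step along that vector makes $\langle x,u\rangle$ large, and in the usual chain constructions this uncovers the next direction. We prevent it by revealing the next direction only inside a small Euclidean ball.

Fix $M\ge2$ and orthonormal vectors $u_1,\dots,u_M$. Write $x_i=\langle x,u_i\rangle$ and set

$$R=10\sqrt M,\qquad \nu=\frac1{200\sqrt M},\qquad J=\lfloor M/2\rfloor .$$

We use the following notation.

- Let $\psi(t)=\min\{1,2(t-\nu)^+\}$ and $\Psi(t)=\int_0^t\psi$.
- Let $\chi$ equal $1$ on $(-\infty,1]$, $1-2(t-1)^2$ on $[1,\frac32]$, $2(2-t)^2$ on $[\frac32,2]$, and $0$ on $[2,\infty)$.
- Let $V_j$ be the set of subset sums of $u_1,\dots,u_j$, called *vertices*, and let $v_j=u_1+\dots+u_j$.
- For a vertex $v\ne v_M$, let $\iota(v)$ be the first index missing from $v$.

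For $0\le j\le M$, define

$$F_j(x)=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|}R\Big)\sum_{i\le j}\Psi(x_i)-\frac1{100}\sum_{v\in V_j\setminus\{v_j\}}\chi(8\|x-v\|)\,x_{\iota(v)},\tag{4}$$

and put $F=F_M$. Without the last sum, every vertex would be a critical point. Its summands, which we call *hints*, remove all of these except $v_M$.

We call $x$ *$j$-low* if $\|x\|\ge2R$ or if $x_i\le\nu$ for all $i>j$.

**Lemma 2.2 (Properties of the Hard Objective).**

*(a) $F$ is $6$-smooth, $v_M$ is its minimizer, and $F(0)-F^*\le M/4$.*

*(b) If $\|x-v_M\|\le\frac18$, then $\|\nabla F(x)\|^2=2(F(x)-F^*)$. Otherwise,*

$$\|\nabla F(x)\|\ge\tfrac1{200}\qquad\text{and}\qquad F(x)-F^*\le M+2\|\nabla F(x)\|^2 .$$

*(c) If $x$ is $J$-low, then $F(x)-F^*\ge M/10$ and $\|\nabla F(x)\|\ge\frac1{200}$.*

*(d) If $x$ is $j$-low and $\|x-v_j\|\ge\frac14$, then $F$ and $F_j$ have the same value and gradient at $x$.*

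*(e) The value $F_j(x)$ is determined by $\|x\|,x_1,\dots,x_j$, and $\|\nabla F_j-\nabla F_{j-1}\|\le6$ everywhere.*

The proof is in Appendix B.

## 3. Complexity of Stochastic Methods under the $(\theta,\mu)$-PL Condition

### 3.1 Basic Assumptions and Descent Properties

A call at $x^k$ returns $z^k$ as in (2), together with the exact value $f(x^k)$. Our algorithms ignore this value. A *method* chooses each query and its output measurably from the previous answers and an independent seed.

**Assumption 3.1.** Fix $L>0$, $\theta\in[\frac12,1]$ and $0<\mu\le L/100$. We consider the following conditions.

- **(A)** $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $f^*=\inf f>-\infty$.
- **(P)** $f(0)-f^*\le1$, and $\|\nabla f(x)\|^2\ge2\mu\min\{f(x)-f^*,(f(x)-f^*)^{2\theta}\}$ for all $x$.
- **(N.1)** The noise does not depend on the queries or the seed, and $\mathbb E\langle\xi^k,\xi^l\rangle=r(k-l)$.
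- **(N.2)** In addition, the noise is Gaussian with spectrum $S$.

For gaps at most one, the inequality in (P) is that of Jiang et al. We truncate it for larger gaps because, when $\theta>\frac12$, the untruncated inequality and (A) force $f$ to be constant (see Węgrzyn, 2026).

**Lemma 3.2 (Descent-type Properties).** *Let (A) hold and let $0<\alpha\le1/L$. Let $x,e,n$ be square-integrable random vectors with $\mathbb E[n\mid x,e]=0$, and set $x^+=x-\alpha(\nabla f(x)+e+n)$. Then*

$$\mathbb Ef(x^+)\le\mathbb Ef(x)-\frac\alpha2\mathbb E\|\nabla f(x)\|^2+\frac\alpha2\mathbb E\|e\|^2+\frac{L\alpha^2}2\mathbb E\|n\|^2 .$$

*Under (P), every $\varepsilon\in(0,1]$ satisfies*

$$\mathbb E\|\nabla f(x)\|^2\ge2\mu\varepsilon^{2\theta-1}(\mathbb Ef(x)-f^*-\varepsilon).$$

**Proof.** Put $g=\nabla f(x)$. Smoothness and $L\alpha\le1$ bound the expected increase of $f$ by

$$\mathbb E\Big[-\alpha\langle g,g+e\rangle+\frac\alpha2\|g+e\|^2+\frac{L\alpha^2}2\|n\|^2\Big].$$

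Expanding the square gives the first claim. The second follows from $\min\{t,t^{2\theta}\}\ge\varepsilon^{2\theta-1}(t-\varepsilon)$ for $t\ge0$. ∎

### 3.2 Notation and Key Quantities

The letters $c,C$ denote positive absolute constants. The relations $\asymp$ and $\lesssim$ hide constants that may depend on the fixed problem parameters, including $S$. For $\varepsilon\in(0,1]$, set

$$\mu_\varepsilon=\mu\varepsilon^{2\theta-1},\qquad\eta_\varepsilon=\sqrt{\mu_\varepsilon\varepsilon},\qquad\kappa_\varepsilon=L/\mu_\varepsilon .$$

Let $\mathcal K(\varepsilon)$ be the least $K$ such that, in every dimension, some method with at most $K$ calls guarantees $\mathbb Ef(\hat x)-f^*\le\varepsilon$ under (A), (P) and (N.2).

Let $\mathcal G(\eta)$ be the corresponding quantity for the goal $\mathbb E\|\nabla f(\hat x)\|\le\eta$, with (P) replaced by $f(0)-f^*\le\Delta$.

Three numbers measure the information contained in $m$ consecutive calls:

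$$I_0(m)=\mathbf 1^\top\Sigma_m^{-1}\mathbf 1,\qquad I_1(m)=\max_{s\in\{\pm1\}^m}s^\top\Sigma_m^{-1}s,\qquad I_2(m)=\sup_{T\ge m}\ \max_{s\in\{\pm1\}^m}\begin{pmatrix}0\\ s\end{pmatrix}^{\!\top}\Sigma_T^{-1}\begin{pmatrix}0\\ s\end{pmatrix}.$$

They correspond to a constant signal, an optimally switched signal, and an optimally switched signal when the earlier noise is known. We set $I_i(0)=0$ and

$$m_i(\eta)=\min\{m\ge1:I_i(m)\ge\eta^{-2}\}.$$

Then $m_2\le m_1\le m_0$. These numbers are finite, because $r(k)\to0$ and $1/I_0(m)$ is at most the variance of the sample mean.

**Proposition 3.3 (Spectral Estimates).**

*(a) If $S_{\min}>0$, there is a constant $C_S$ such that, for all $\eta>0$,*

$$S_{\min}\eta^{-2}\le m_2(\eta)\le m_1(\eta)\le3S_{\min}\eta^{-2}+C_S.$$

*(b) Let $S(\omega)\asymp|\omega|^{1-2H}$ on $[-\pi,\pi]$ with $H\in(0,1)$. Then $m^{-2}\mathbf 1^\top\Sigma_m\mathbf 1\lesssim m^{2H-2}$ and, as $\eta\to0$,*

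$$m_0(\eta)\asymp\eta^{-\frac1{1-H}},\qquad m_1(\eta)\asymp m_2(\eta)\asymp\eta^{-\min\{2,\frac1{1-H}\}} .$$

*(c) Let $r(k)=\sigma^2\phi^{|k|}$ with $\phi\in[0,1)$, and put $\tau=\frac{1+\phi}{1-\phi}$. Then $S_{\min}=\sigma^2/\tau$, $\max S=\sigma^2\tau$ and $I_0(m)=\sigma^{-2}(1+\frac{m-1}\tau)$.*

The proof is in Appendix A. Fractional Gaussian noise satisfies the hypothesis of (b), and it has $r\ge0$ when $H\ge\frac12$ (Beran, 1994).

### 3.3 The Analysis of Modulated Gradient Descent

The method takes steps of length $1/L$ from the origin, which also serves as its anchor. It estimates gradients as follows.

**Step 1: Calibration at accuracy $\eta$.** This step is performed once. With $m=m_0(\eta)$, query the origin $m$ times. Average the answers with weights $\Sigma_m^{-1}\mathbf 1/I_0(m)$ to obtain $\hat g$. By (N.1),

$$\mathbb E\|\hat g-\nabla f(0)\|^2=1/I_0(m)\le\eta^2 .$$

**Step 2: Modulation at accuracy $\eta'\ge\eta$.** Let $m=m_1(\eta')$, let $s$ attain $I_1(m)$, and put $w=\Sigma_m^{-1}s/I_1(m)$. Then $w^\top s=1$ and $w^\top\Sigma_mw\le\eta'^2$.

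To estimate $\nabla f(x)$ starting at call $t$, use call $t+i$, $0\le i<m$, at $x$ if $s_i=1$ and at the origin otherwise. Use the next $m$ calls with the two points exchanged. Return

$$g=\hat g+\sum_{i<m}w_i(z^{t+i}-z^{t+m+i}).$$

Since $w^\top s=1$, we have

$$g-\nabla f(x)=\hat g-\nabla f(0)+\sum_{i<m}w_i\xi^{t+i}-\sum_{i<m}w_i\xi^{t+m+i}.$$

The right side does not involve $x$, and the times $t$ used below are deterministic. Minkowski's inequality gives

$$\mathbb E\|g-\nabla f(x)\|^2\le9\eta'^2 .\tag{5}$$

**Theorem 3.4 (Complexity of Modulated Gradient Descent).** *For $\varepsilon\in(0,1]$ and $0<\eta^2\le L\Delta$,*

$$\mathcal K(12\varepsilon)\le m_0(\eta_\varepsilon)+6\sum_{i\ge0:\,2^i\varepsilon\le1}\kappa_{2^i\varepsilon}\,m_1(\eta_{2^i\varepsilon}),\qquad\mathcal G(4\eta)\le m_0(\eta)+\frac{4L\Delta}{\eta^2}\,m_1(\eta).$$

*The guarantees remain valid if (N.2) is weakened to (N.1).*

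**Proof.** Calibrate at accuracy $\eta_\varepsilon$. Go through the levels $\varepsilon'=2^i\varepsilon\le1$ in decreasing order. At level $\varepsilon'$, take $\lceil2\kappa_{\varepsilon'}\rceil$ steps with modulation accuracy $\eta_{\varepsilon'}$. By Lemma 3.2 with $n=0$ and (5), the expected gap satisfies

$$y^+-6\varepsilon'\le(1-1/\kappa_{\varepsilon'})(y-6\varepsilon').$$

A level that starts with $y\le24\varepsilon'$ therefore ends with $y\le(6+18e^{-2})\varepsilon'\le12\varepsilon'$. This is the starting condition of the next level. The first level satisfies it because $y_0\le1<2\varepsilon'$. Each level uses at most $6\kappa_{\varepsilon'}m_1(\eta_{\varepsilon'})$ calls, which proves the first bound.

For the second bound, take $N=\lceil L\Delta/\eta^2\rceil$ steps with $\eta'=\eta$, and return the starting point of a uniformly chosen step. Summing the inequality of Lemma 3.2 gives $\mathbb E\|\nabla f(\hat x)\|^2\le2L\Delta/N+9\eta^2\le11\eta^2$. ∎

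### 3.4 Lower Bounds for All Methods and for SGD

**Theorem 3.5 (Lower Bound for All Methods).** *For every spectrum $S$, every $\varepsilon\in(0,1]$ and every $0<\eta^2\le L\Delta$,*

$$\mathcal K(c\varepsilon)\ge c\big[m_0(\eta_\varepsilon)+\kappa_\varepsilon m_2(\eta_\varepsilon)\big],\qquad\mathcal G(c\eta)\ge c\Big[m_0(\eta)+\frac{L\Delta}{\eta^2}m_2(\eta)\Big].$$

**Proof.** For the PL problem, write $\eta=\eta_\varepsilon$. We use random objectives on which any given method fails with probability tending to one as $d\to\infty$, uniformly over methods. Averaging then gives a fixed objective on which it fails with probability at least $\frac12$. We treat the output as one more query point.

**Step 1: The cost of one gradient.** For a uniform unit vector $u$, let

$$f(x)=\frac\lambda2\|x-\rho u\|^2+\frac L4\big((\|x\|-\rho)^+\big)^2,\qquad\rho=\frac{\eta}{2\lambda}.$$

Take $\lambda=\mu_\varepsilon$ for the PL problem and $\lambda=L/2$ for stationarity. Then $f$ is $L$-smooth and $\lambda$-strongly convex, with $f^*=0$. The initial gap is $\varepsilon/8$ in the first case and $\eta^2/(4L)\le\Delta$ in the second.

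We verify (P) in the first case, where $\lambda\rho^2=\varepsilon/4$. If $f(x)\le\varepsilon$, strong convexity gives $\|\nabla f(x)\|^2\ge2\mu_\varepsilon f(x)\ge2\mu f(x)^{2\theta}$. If $f(x)>\varepsilon$, put $t=(\|x\|-\rho)^+$. Then

$$f(x)\le\tfrac\lambda2(2\rho+t)^2+\tfrac L4t^2\le\tfrac34\varepsilon+0.27Lt^2,$$

so $f(x)\le1.1Lt^2$. The radial derivative is at least $Lt/2$. Hence $\|\nabla f(x)\|^2\ge Lf(x)/5\ge2\mu f(x)$.

The function value depends on $u$ only through $\langle x,u\rangle$, and the gradient only through the constant term $\delta_k=-\eta u/2$. If $K<m_0(\eta)$, the left side of (3) with $T=K$ equals $\eta^2I_0(K)/4<\frac14$. Theorem 2.1, applied to the points $x^k/\rho$, shows that $\|\hat x-\rho u\|>\rho/2$ with probability tending to one. This gives $f(\hat x)\ge\varepsilon/32$ in the first case and $\|\nabla f(\hat x)\|\ge\eta/4$ in the second. Thus $m_0(\eta)$ calls are necessary.

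**Step 2: Scaling the hard objective.** Put $a=\eta/\sqrt{120}$ and

$$f(x)=\frac{6a^2}LF(p),\qquad p=\frac{Lx}{6a}.\tag{6}$$

Then $f$ is $L$-smooth and $\nabla f(x)=a\nabla F(p)$. Let $Y=6a^2M/L=\eta^2M/(20L)$. By Lemma 2.2, the initial gap is at most $Y/4$, and

$$p\text{ is }J\text{-low}\quad\Longrightarrow\quad f(x)-f^*\ge Y/10\ \text{ and }\ \|\nabla f(x)\|\ge a/200 .\tag{7}$$

For stationarity, take $M=\lfloor20L\Delta/\eta^2\rfloor$, so that $Y\le\Delta$.

For the PL problem, we may assume $\kappa_\varepsilon\ge2\cdot10^6$, since otherwise Step 1 and $m_2\le m_0$ prove the claim. Take $M=\lfloor10^{-6}\kappa_\varepsilon\rfloor$. Then $c\varepsilon\le2Y\le10^{-7}\varepsilon$. Lemma 2.2(b) gives (P) in each of three cases:

- If $\|p-v_M\|\le\frac18$, then $\|\nabla f\|^2=\frac L3(f-f^*)$.
- Otherwise, if $f-f^*\ge2Y$, the bound $f-f^*\le Y+\frac{12}L\|\nabla f\|^2$ gives $\|\nabla f\|^2\ge\frac L{24}(f-f^*)$.
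- In the remaining case, $\|\nabla f\|^2\ge a^2/200^2\ge2\cdot10^{-7}\mu\varepsilon^{2\theta}\ge2\mu(2Y)^{2\theta}$.

In both problems $J\ge M/3$. By (7), it now suffices to show that the output is $J$-low with probability tending to one whenever $K<Jm$, where $m=m_2(\eta)$.

**Step 3: Revealing one direction at a time.** Let $u_1,\dots,u_M$ be a uniformly random orthonormal frame. Repeating the output if necessary, we obtain scaled query points $p^0,\dots,p^{Jm-1}$. *Stage $j$* consists of the indices $(j-1)m\le k<jm$.

Consider an auxiliary run in which the calls of stage $j$ are answered using $F_j$ in place of $F$. We claim that, with probability tending to one,

$$p^k\text{ is }j\text{-low and }\|p^k-v_j\|\ge\tfrac14\qquad\text{for all }j\le J\text{ and all }k\text{ in stage }j.\tag{8}$$

Let $k$ be in stage $j$. The point $p^k$ depends only on $u_1,\dots,u_j$, the noise and the seed. Given these, each $u_i$ with $i>j$ is uniform on the unit sphere of $\{u_1,\dots,u_j\}^\perp$. By Chebyshev's inequality,

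$$\mathbb P\big(\|p^k\|<2R,\ \langle p^k,u_i\rangle>\nu\big)\le\frac{4R^2}{\nu^2(d-M)}\longrightarrow0 .$$

For the second condition in (8), condition on $u_1,\dots,u_{j-1}$ and let $E$ be their orthogonal complement. We apply Theorem 2.1 with $u=u_j$ and $T=jm-1$. We take $\delta_k=a(\nabla F_j-\nabla F_{j-1})(p^k)$ during stage $j$ and $\delta_k=0$ earlier. By Lemma 2.2(e), the answers of the auxiliary run can be computed from the observations allowed in that theorem.

Only the last $m-1$ of the vectors $\delta_0,\dots,\delta_{T-1}$ can be nonzero, and their norms are at most $6a$. By Proposition A.1 and the minimality of $m$, the left side of (3) is at most

$$\frac\pi2\cdot36a^2I_2(m-1)<\frac{18\pi}{120}<\frac12 .$$

Since $\|p^k-v_j\|\ge\|P_Ep^k-u_j\|$, Theorem 2.1 and a finite union bound prove (8).

On the event (8), Lemma 2.2(d) and induction on $k$ show that the true run coincides with the auxiliary run. Its output is then $J$-low. ∎

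We next consider SGD. It starts at $0$, repeatedly subtracts a step size in $[0,1/L]$ times the mean of a batch of consecutive answers at the current iterate, and returns one of its iterates. Step sizes and batch sizes may be chosen adaptively.

**Theorem 3.6 (Lower Bound for SGD).** *Let (N.2) hold with $r(k)\ge0$ for all $k$.*

*(a) If $\kappa_\varepsilon\ge2\cdot10^6$ and $K\le c\,\kappa_\varepsilon m_0(\eta_\varepsilon)$, there is an $f$ satisfying (A) and (P) such that, with probability at least $\frac12$, every iterate produced within $K$ calls has gap at least $c\varepsilon$.*

*(b) If $\eta^2\le L\Delta$ and $K\le cL\Delta\eta^{-2}m_0(\eta)$, there is an $f$ satisfying (A) and $f(0)-f^*\le\Delta$ such that, with probability at least $\frac12$, every such iterate has gradient norm at least $c\eta$.*

*The objective and the event do not depend on the step sizes or the batch sizes.*

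The proof is in Appendix C. It uses that SGD combines its answers with nonnegative weights, so positively correlated errors cannot cancel.

### 3.5 Optimal Complexities

**Corollary 3.7.**

*(a) Let $S_{\min}>0$ and define*

$$\mathcal N(\varepsilon)=m_0(\eta_\varepsilon)+\frac{LS_{\min}}{\mu^2\varepsilon^{4\theta-1}},\qquad\mathcal N'(\eta)=m_0(\eta)+\frac{L\Delta S_{\min}}{\eta^4}.$$

*For all sufficiently small $\varepsilon$ and $\eta$,*

$$\mathcal K(12\varepsilon)\le C\mathcal N(\varepsilon),\quad\mathcal K(c\varepsilon)\ge c\,\mathcal N(\varepsilon),\quad\mathcal G(4\eta)\le C\mathcal N'(\eta),\quad\mathcal G(c\eta)\ge c\,\mathcal N'(\eta).$$

*(b) Let $S(\omega)\asymp|\omega|^{1-2H}$ with $H\in(0,1)$. As $\varepsilon,\eta\to0$,*

$$\begin{aligned}H\ge\tfrac12:&\qquad\mathcal K(\varepsilon)\asymp\varepsilon^{-\max\{4\theta-1,\frac\theta{1-H}\}},&&\mathcal G(\eta)\asymp\eta^{-\max\{4,\frac1{1-H}\}},\\ H\le\tfrac12:&\qquad\mathcal K(\varepsilon)\asymp\varepsilon^{-(2\theta-1)-\frac\theta{1-H}},&&\mathcal G(\eta)\asymp\eta^{-2-\frac1{1-H}}.\end{aligned}$$

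*(c) All entries of Table 1 hold. For fractional Gaussian noise, the stationarity complexity of SGD is $\asymp\eta^{-2-1/(1-H)}$.*

**Proof.** The lower bounds in (a) and (b) follow from Theorem 3.5 and Proposition 3.3.

For the upper bounds we use Theorem 3.4. In (a), its sum is at most

$$\frac{6LS_{\min}}{\mu^2\varepsilon^{4\theta-1}}+C_S\,\kappa_\varepsilon\log_2(2/\varepsilon),$$

and the second term is negligible compared with the first as $\varepsilon\to0$. In (b), the summands are bounded by a geometric sequence, so the sum is of the order of its term with $i=0$. The bounds on $\mathcal G$ follow by substitution.

The last column of Table 1 follows from (a), (b) and Proposition 3.3(c). The lower bounds for SGD follow from Theorem 3.6 when $r\ge0$, and from (b) when $H<\frac12$.

For the upper bounds for SGD, repeat the proof of Theorem 3.4 with batch means as gradient estimates. By Proposition 3.3, inequality (5) holds with batch size $\lceil\tau\sigma^2/\eta'^2\rceil$ for AR(1) noise, which includes white noise. For fractional noise, it holds with a batch size of order $\eta'^{-1/(1-H)}$. ∎

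At $H=\frac12$, the rate exponent in (b) is $1/(4\theta-1)$. As $H\downarrow0$, it tends to $1/(3\theta-1)$. These are the exponents that Jiang et al. obtain for SGD and for random reshuffling.

For an arbitrary spectrum with zeros, our upper bound involves $m_1$ and our lower bound involves $m_2$. We do not claim that they always match.

### 3.6 Landscape Adaptivity and Noise Adaptivity

Modulated gradient descent uses $\theta$, $\mu$ and $S$. The following method needs only a budget of $3N$ calls, $N\ge3$, and a step size $0<\alpha\le1/L$.

> **Algorithm 1: Paired SGD with Exponential Step Sizes**
>
> 1. Query $x^0=0$ a total of $N$ times, and let $\hat g$ be the mean answer.
> 2. For $k=0,\dots,N-1$, query $x^k$ and $0$ in uniformly random order. Denote the answers by $z(x^k)$ and $z(0)$, and set
> $$x^{k+1}=x^k-\alpha_k\big(\hat g+z(x^k)-z(0)\big),\qquad\alpha_k=\alpha N^{-k/N}.$$

Its analysis needs neither stationarity nor Gaussianity, and it allows ordinary sampling noise as well. Suppose that call $t$ at a point $x$ returns $\nabla f(x)+\xi^t+\zeta^t$. The sequence $\xi$ is square-integrable and does not depend on the queries or the random orders. The error $\zeta^t$ satisfies $\mathbb E\|\zeta^t\|^2\le\sigma^2$ and is centered given $\xi$ and everything that precedes the answer to call $t$. Define

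$$b^2=\mathbb E\Big\|\frac1N\sum_{t<N}\xi^t\Big\|^2+\frac{\sigma^2}N,\qquad\varsigma^2=\max_{t<3N-1}\mathbb E\|\xi^{t+1}-\xi^t\|^2+2\sigma^2 .$$

**Theorem 3.8 (Rate of Paired SGD).** *Under (A), (P) and this noise model, the last iterate of Algorithm 1 satisfies, for every $\varepsilon\in(0,1]$,*

$$\mathbb Ef(x^N)-f^*\le\varepsilon+\frac{b^2}{2\mu_\varepsilon}+\frac{L\varsigma^2\log N}{\mu_\varepsilon^2N}+\exp\Big(-\frac{\mu_\varepsilon\alpha N}{2\log N}\Big).\tag{9}$$

*In particular, if $\xi$ satisfies (N.1) with $S(\omega)\asymp|\omega|^{1-2H}$ and $H\in[\frac12,1)$, then for fixed $\alpha$,*

$$\mathbb Ef(x^N)-f^*=\mathcal O\Big(\Big[\frac{\log N}N\Big]^{\frac1{4\theta-1}}+N^{-\frac{1-H}\theta}\Big).\tag{10}$$

**Proof.** With $t=N+2k$, the search direction is $\nabla f(x^k)+e+n^k$, where

$$e=\hat g-\nabla f(0),\qquad n^k=\pm(\xi^t-\xi^{t+1}+\zeta^t-\zeta^{t+1}).$$

The sign is a fresh fair coin. Hence $\mathbb E[n^k\mid x^k,e]=0$, $\mathbb E\|n^k\|^2\le\varsigma^2$ and $\mathbb E\|e\|^2\le b^2$. By Lemma 3.2, the sequence $a_k=\mathbb Ef(x^k)-f^*-\varepsilon-b^2/(2\mu_\varepsilon)$ satisfies the Chung-type recursion

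$$a_{k+1}\le(1-\mu_\varepsilon\alpha_k)a_k+\tfrac12L\varsigma^2\alpha_k^2 .$$

As in the generalized Chung's Lemma of Jiang et al., we compare $a_k$ with a supersolution. Put $\ell=N/\log N$ and

$$q_k=\frac{L\varsigma^2}{2\mu_\varepsilon}\Big(\alpha_k+\frac1{\mu_\varepsilon\ell}\Big).$$

Since $\alpha_k-\alpha_{k+1}\le\alpha_k/\ell$, we have

$$(1-\mu_\varepsilon\alpha_k)q_k+\tfrac12L\varsigma^2\alpha_k^2=q_k-\frac{L\varsigma^2\alpha_k}{2\mu_\varepsilon\ell}\le q_{k+1}.$$

Together with $a_0\le1$, this gives $a_N\le q_N+\exp(-\mu_\varepsilon\sum_{k<N}\alpha_k)$. Moreover, $\sum_{k<N}\alpha_k\ge\ell(\alpha_0-\alpha_N)\ge\alpha\ell/2$ and $\alpha_N=\alpha/N\le1/(\mu_\varepsilon\ell)$. This proves (9).

For (10), Proposition 3.3(b) gives $b^2\lesssim N^{2H-2}$, and $\varsigma^2\le4r(0)+2\sigma^2$. Let $\varepsilon$ be the larger of the two terms in (10). The first three terms in (9) are then $\mathcal O(\varepsilon)$. The last is superpolynomially small, because $\mu_\varepsilon\ell\ge\mu\ell^{2\theta/(4\theta-1)}$. ∎

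By Corollary 3.7(b), the rate (10) is optimal up to its logarithm, even among methods that know $\theta$, $\mu$ and $S$. In the absence of noise, Algorithm 1 performs exact gradient descent with exponential step sizes. It therefore keeps both forms of adaptivity identified by Jiang et al., and it also adapts to long memory in the noise.

## Appendix A. Preparatory Tools and Spectral Estimates

We use two classical results.

**Proposition A.1** (Nesterov, 1998). *If $A\in\mathbb R^{m\times m}$ is positive semidefinite and $\|\delta_k\|\le1$ for all $k$, then*

$$\sum_{k,l}A_{kl}\langle\delta_k,\delta_l\rangle\le\frac\pi2\max_{s\in\{\pm1\}^m}s^\top As.$$

**Proposition A.2** (Fejér–Lebesgue; Zygmund, 1959). *The Fejér means of an integrable function converge to it almost everywhere.*

**Proof of Proposition 3.3.** Write $\hat w(\omega)=\sum_kw_ke^{\mathrm ik\omega}$, so that $w^\top\Sigma_Tw=\frac1{2\pi}\int|\hat w|^2S$. Parseval's identity and Cauchy–Schwarz give

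$$s^\top\Sigma_T^{-1}s=\sup_{w\ne0}\frac{(w^\top s)^2}{w^\top\Sigma_Tw}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat s|^2}S .\tag{11}$$

(a) Inequality (11) gives $I_2(m)\le m/S_{\min}$, which proves the lower bound.

For the upper bound, let $e=(e^{\mathrm ik\omega})_{k<m}$. The number $e^*\Sigma_me/m$ is a Fejér mean of $S$ at $\omega$. By Proposition A.2, we can fix $\omega$ so that it is at most $\frac32S_{\min}$ for all large $m$. The real and imaginary parts of $e$ lie in $[-1,1]^m$, and a convex function on this cube is maximized at a vertex. Hence, for large $m$,

$$2I_1(m)\ge e^*\Sigma_m^{-1}e\ge\frac{m^2}{e^*\Sigma_me}\ge\frac{2m}{3S_{\min}}.$$

(b) We have $|\hat{\mathbf 1}(\omega)|\le\min\{m,\pi/|\omega|\}$. Splitting the integrals at $|\omega|=1/m$ gives

$$\int|\hat{\mathbf 1}|^2S\lesssim m^{2H},\qquad\int|\hat{\mathbf 1}|^2/S\lesssim m^{2-2H}.$$

The first estimate is the claim about the sample mean, and it implies $I_0(m)\ge m^2/(\mathbf 1^\top\Sigma_m\mathbf 1)\gtrsim m^{2-2H}$. The second estimate and (11) give the reverse inequality. This order of $I_0$ is classical (Adenstedt, 1974).

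For $H\ge\frac12$, part (a) determines $m_1$ and $m_2$. For $H<\frac12$, every vector $s$ in the definition of $I_2(m)$ satisfies $|\hat s|\le m$ and $\frac1{2\pi}\int|\hat s|^2=m$. By (11),

$$I_2(m)\lesssim m^2\int_0^{1/m}\omega^{2H-1}d\omega+m\cdot m^{1-2H}\lesssim m^{2-2H}.$$

Since $I_0\le I_1\le I_2$, all three have the same order.

(c) Here $S(\omega)=\sigma^2(1-\phi^2)/|1-\phi e^{\mathrm i\omega}|^2$, and the autoregressive representation gives

$$s^\top\Sigma_m^{-1}s=\frac1{\sigma^2}\Big(s_0^2+\sum_{k=1}^{m-1}\frac{(s_k-\phi s_{k-1})^2}{1-\phi^2}\Big).$$

Take $\omega\in\{0,\pi\}$ and $s=\mathbf 1$. ∎

## Appendix B. Derivations for the Hard Objective

**Proof of Lemma 2.2.** A bump $x\mapsto\chi(\|x-v\|/\rho)$ is continuously differentiable with Lipschitz gradient. Its gradient has norm at most $2/\rho$, and its Hessian has norm at most $4/\rho^2$ almost everywhere.

The function $G=\sum_{i\le M}\Psi(x_i)$ satisfies $0\le G\le\sqrt M\|x\|$, $\|\nabla G\|\le\sqrt M$ and $\|\nabla^2G\|\le2$. Hence the second term of $F$ has gradient norm at most $5\sqrt M$ and Hessian norm at most $2+0.4+0.8$.

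The hints are supported in disjoint balls of radius $\frac14$ inside $\{\|x\|<R\}$, and $|x_{\iota(v)}|\le\|x-v\|$. So the third term of $F$ has absolute value at most $\frac1{400}$, gradient norm at most $0.05$, and Hessian norm at most $0.96$. Adding these bounds shows that $F$ is $6$-smooth.

Let $W(t)=t^2/2-\Psi(t)$. Its derivative is $1$-Lipschitz and vanishes exactly at $0$, $2\nu$ and $1$. Also $W(0)=0$ and $\min W=W(1)=\nu-\frac14$. With $\varrho(t)=\operatorname{dist}(t,\{0,1\})$, we get

$$W(t)\le\tfrac12\varrho(t)^2,\qquad|W'(t)|\ge\varrho(t)-2\nu .\tag{12}$$

The second inequality is an equality when $\nu=0$, and the shift by $\nu$ changes $\psi$ by at most $2\nu$.

Put $D=\operatorname{dist}(x,V_M)$. We distinguish four cases.

- **Case I: $\|x\|\ge R$.** Then $\|\nabla F\|\ge\|x\|-5\sqrt M\ge\|x\|/2$ and $F\le\|x\|^2/2\le2\|\nabla F\|^2$.
- **Case II: $\|x\|<R$ and $D>\frac18$.** By (12), $\|\nabla F\|\ge D-2\nu\sqrt M-0.05\ge D/2$. Moreover, $F\le D^2/2+\frac1{400}\le2\|\nabla F\|^2+\frac1{400}$.
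- **Case III: $\|x-v\|\le\frac18$ for a vertex $v\ne v_M$.** The derivative along $u_{\iota(v)}$ is $W'(x_{\iota(v)})-\frac1{100}\le\nu-\frac1{100}\le-\frac1{200}$. Moreover, $F\le\frac1{128}+\frac1{400}$.
- **Case IV: $\|x-v_M\|\le\frac18$.** Every $\psi(x_i)$ equals one, so $F(x)=F(v_M)+\frac12\|x-v_M\|^2$.

Thus $v_M$ is the only critical point of the coercive function $F$. It follows that $F^*=-M(\frac14-\nu)$. Since $F(0)=0$, this proves (a), and the four cases give (b).

For (c), a $J$-low point does not fall under Case IV, which gives the gradient bound. It also satisfies $F(x)\ge JW(1)-\frac1{400}$. Hence

$$F(x)-F^*\ge(M-J)(\tfrac14-\nu)-\tfrac1{400}\ge M/10.$$

For (d), both functions and their gradients agree with those of $\|x\|^2/2$ if $\|x\|\ge2R$. Otherwise $\Psi(x_i)=\psi(x_i)=0$ for $i>j$. A hint of $F$ that is absent from $F_j$ is centered at $v_j$ or at a vertex containing some $u_i$ with $i>j$. The point $x$ has distance at least $\frac14$ from all such vertices, so these hints and their gradients vanish at $x$.

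The first claim in (e) follows by expanding $\|x-v\|^2$. Finally, $F_{j-1}-F_j$ is the sum of $\chi(\|x\|/R)\Psi(x_j)$ and some hints. Its gradient has norm at most $1+4+0.05\le6$. ∎

## Appendix C. Derivations for SGD

**Proof of Theorem 3.6.** Use the objective (6) with the parameters from Step 2 of the proof of Theorem 3.5. Let $u_1,\dots,u_M$ be the first $M$ coordinate vectors, and let $P$ be the projection onto their orthogonal complement. Choose $c$ small enough that $K<Jm_0(\eta)$.

As $d\to\infty$, each $\langle\xi^i,u_j\rangle$ tends to zero in probability, and the Gram matrix of $P\xi^0,\dots,P\xi^{K-1}$ tends to $\Sigma_K\succ0$. For large $d$, with probability at least $\frac12$, we therefore have

$$\max_{i<K,\,j\le M}|\langle\xi^i,u_j\rangle|\le\frac{a\nu}2,\qquad\Big\|\sum_{i<K}w_iP\xi^i\Big\|^2\ge\frac12w^\top\Sigma_Kw\quad\text{for all }w\in\mathbb R^K.\tag{13}$$

The remaining argument is deterministic on this event. By (7), it suffices to show that all iterates are $J$-low.

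**Step 1: Nonnegative weights.** Differentiating (4) gives

$$\nabla F(p)=\gamma(p)\,p-\sum_{j\le M}\beta_j(p)u_j,\qquad0.8\le\gamma(p)\le1.4,\qquad|\beta_j(p)|\le1.2 .$$

Indeed, the outer cutoff contributes a number in $[0,0.2]$ to $\gamma$. The gradient of a hint is a multiple of $u_{\iota(v)}$ with coefficient at most $0.01$, plus a multiple of $p-v$ with coefficient at most $0.16$ in absolute value. This also shows that

$$\beta_j(p)=0\quad\text{if }p_j\le\nu\text{ and }\|p-v\|\ge\tfrac14\text{ for all vertices }v\text{ with }\iota(v)=j.\tag{14}$$

Let $p^k$ be the scaled iterate after $k$ calls, which is constant within a batch. The scaled step sizes $h$ are at most $\frac16$, so every factor $1-h\gamma$ is nonnegative. Unrolling the iteration from $p^0=0$ gives

$$p^k=\sum_{i<k}w_i^k\Big(\sum_j\beta_j(p^i)u_j-\frac{\xi^i}a\Big),\qquad w_i^k\ge0,\qquad\sum_iw_i^k\le1.25 .\tag{15}$$

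Calls in an unfinished batch have weight zero. The last bound holds because $\sum_iw_i^k\gamma(p^i)$ telescopes to at most one.

**Step 2: Each direction costs $m_0$ calls.** Let $t_j$ be the first $k\le K$ at which $p^k$ has distance less than $\frac14$ from a vertex containing $u_1,\dots,u_j$. Put $t_j=\infty$ if there is no such $k$. Then $0=t_0\le t_1\le\cdots$.

Induction on $k\le K$, using (13), (14) and (15), gives

$$|p_j^k|\le\nu\quad\text{and}\quad\beta_j(p^k)=0\qquad\text{whenever }k<t_{j-1}.\tag{16}$$

Suppose that $k=t_j$ is finite, and let $\bar w=\sum_{t_{j-1}\le i<k}w_i^k$. By (15) and (16), we have $\frac34\le p_j^k\le1.2\,\bar w+\nu$, so $\bar w\ge\frac12$.

The weights and the covariances are nonnegative, so dropping the indices $i<t_{j-1}$ can only decrease $(w^k)^\top\Sigma_Kw^k$. By (13) and Cauchy–Schwarz,

$$\frac1{16}\ge\|Pp^k\|^2\ge\frac{(w^k)^\top\Sigma_Kw^k}{2a^2}\ge\frac{\bar w^2}{2a^2I_0(t_j-t_{j-1})}.$$

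Thus $I_0(t_j-t_{j-1})\ge2/a^2\ge\eta^{-2}$, which means $t_j-t_{j-1}\ge m_0(\eta)$.

Since $K<Jm_0(\eta)$, we conclude that $t_J=\infty$. By (16), every iterate is $J$-low. ∎

## References

- R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.*, 1974.
- V. Anantharam and V. S. Borkar. Stochastic approximation with long range dependent and heavy tailed noise. *Queueing Syst.*, 2012.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Beran. *Statistics for Long-Memory Processes*. Chapman & Hall, 1994.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chandak, A. K. Yadav, A. Özgür and N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648, 2026.
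- K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.
- I. Diakonikolas, S. Karmalkar, J. Park and C. Tzamos. First order stochastic optimization with oblivious noise. *NeurIPS*, 2023.
- R. H. Dicke. The measurement of thermal radiation at microwave frequencies. *Rev. Sci. Instrum.*, 1946.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.
- I. Fatkhullin, J. Etesami, N. He and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.
- O. Granichin. Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Trans. Automat. Control*, 2004.
- L. Jiang, X. Li, A. Milzarek and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.
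- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- X. Li, Z. Zhuang and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. *ICML*, 2021.
- Y. Lu, S. Y. Meng and C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.
- S. Ma, Z. Chen, Y. Zhou, K. Ji and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. arXiv:2204.00006, 2022.
- S. Masiha, N. Kiyavash and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- D. Sarkar, A. Chakrabartty and V. Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316, 2026.
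- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- P. Węgrzyn. Convergence rate of stochastic gradient descent under Łojasiewicz type condition and polynomially controlled noise. arXiv:2610.23386, 2026.
- P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
- A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.
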